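\documentclass[12pt,fleqn]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,algorithm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\bA}{\bm A}\newcommand{\bB}{\bm B}\newcommand{\bE}{\bm E}
\newcommand{\bF}{\bm F}\newcommand{\bG}{\bm G}\newcommand{\bH}{\bm H}
\newcommand{\bI}{\bm I}\newcommand{\bP}{\bm P}\newcommand{\bQ}{\bm Q}
\newcommand{\bU}{\bm U}\newcommand{\bV}{\bm V}\newcommand{\bX}{\bm X}
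\newcommand{\bZ}{\bm Z}\newcommand{\ba}{\bm a}\newcommand{\be}{\bm e}
\newcommand{\bu}{\bm u}\newcommand{\bv}{\bm v}\newcommand{\bw}{\bm w}
\newcommand{\bx}{\bm x}\newcommand{\by}{\bm y}\newcommand{\bz}{\bm z}
\newcommand{\bzero}{\bm 0}
\newcommand{\bbeta}{\bm\beta}\newcommand{\bgamma}{\bm\gamma}
\newcommand{\bxi}{\bm\xi}\newcommand{\bnu}{\bm\nu}\newcommand{\brho}{\bm\rho}
\newcommand{\bGamma}{\bm\varGamma}\newcommand{\bSigma}{\bm\varSigma}
\newcommand{\bOmega}{\bm\varOmega}\newcommand{\bXi}{\bm\varXi}
\newcommand{\Se}{\bSigma_{GC|-GC}}
\newcommand{\bpds}{\hat{\bbeta}_{GC}^{\textsc{pds}}}

\title{Post-Double-Selection in High-Dimensional VARs:\\ a Proof by Nested Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hecq, Margaritella and Smeekes that the
post-double-selection estimator in a high-dimensional VAR is uniformly
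asymptotically normal. We compare the selected regression with the one that also
contains the true controls. A single identity then handles the score, the Gram
matrix and the residuals, and it also yields the $\chi^2$ limit of the LM test for
Granger causality. The proof needs a weaker rate condition than the original, and
the weighting matrix need not converge. Like the original proof, it uses the sparse
eigenvalue condition on the true and selected controls jointly. The printed
assumption falls short of this by a factor of two, and we show by example that the
theorem is false without that factor.
\end{abstract}

\section{Introduction}
Tests of causality in the sense of \citet{granger} are more convincing when they
condition on many series. In a large vector autoregression (VAR) this calls for
variable selection, typically by the lasso \citep{tibshirani}, and conventional
inference after selection is in general not uniformly valid \citep{leeb}.

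Post-double-selection (PDS), due to \citet{bch11,bch14}, restores validity by
keeping every control that is selected as a predictor of either the outcome or a
regressor of interest. \citet{hms}, henceforth HMS, extend the method to blocks of
VAR equations estimated by generalized least squares. Their main result, Theorem~1,
is the uniform asymptotic normality of the PDS estimator, from which their
Theorem~2 derives the null distribution of an LM test.\footnote{All statements about
HMS refer to the December 2020 version of arXiv:1902.10991.} \citet{hms2} go on to
treat integrated series.

The proofs for PDS that we know proceed by expansion. Following \citet{bch14}, HMS
split off four remainder terms from the score and three from the Gram matrix. They
bound these by means of auxiliary noiseless regressions and $\ell_1$-rates for the
coefficients of those regressions. Three more remainders arise for the residual
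covariance matrix. \citet{chs} give a general treatment through orthogonal moment
conditions, but applying it to PDS requires rates for the refitted nuisance
coefficients, which have to be established separately. The debiasing literature
\citep{vdg,zhang,cst} studies different estimators.

In this paper we replace the expansion by a comparison of two nested regressions.
The larger one adds the true controls to the selected ones. It has no omitted
variables, so its residuals are the true errors less their projection on a few
columns. The smaller one fits almost as well, because it can reproduce the initial
fits. Hence the whole matrix of residual cross-products is within $o_p(\sqrt T)$ of
the matrix of error cross-products, and the score and the Gram matrix are two of its
blocks. No error bound for a nuisance coefficient vector is needed.

The ingredients are not new. The decomposition of sums of squares for nested models
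is the one behind the classical $F$ test. Controlling the noise on the union of the
true and selected supports is standard in the analysis of sparse least squares
\citep{bc13,rigollet}. Using the initial fit to show that the selected model
approximates well is taken from \citet{bch14}, and \citet{kmr} compare lasso and
least squares residual sums of squares to test for sparsity. Our contribution is the
observation that the nested comparison, applied to the regressors of interest and
the outcome together, is enough to prove the theorem.

Section~\ref{sec:model} sets out the model and Section~\ref{sec:pds} the procedure.
Section~\ref{sec:asy} states the assumptions and results and relates them to those
of HMS. Section~\ref{sec:conc} closes the paper. The complete proofs of both theorems
are in Appendix~\ref{app:proofs}. Appendix~\ref{app:ex}, on which they do not depend,
contains a counterexample.

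We write $\norm{\cdot}_q$ for the $\ell_q$-norm of a vector and $\norm{\cdot}_0$ for
its number of nonzero entries. For a matrix $\bA$, $\norm{\bA}_2$ is the spectral
norm, $\norm{\bA}_{\max}$ the largest absolute entry, $\cP(\bA)$ the orthogonal
projection on the column space, and $\cM(\bA)=\bI-\cP(\bA)$.

\section{Granger causality in high-dimensional VARs}\label{sec:model}
We keep the notation of HMS. The $K$-dimensional series $\by_t$ follows
\begin{equation}\label{eq:var}
\by_t=\bA_1\by_{t-1}+\dots+\bA_p\by_{t-p}+\bu_t .
\end{equation}

\begin{assumption}\label{as:var}
The errors $\bu_t$ are weakly stationary martingale differences with respect to the
history of $\by_t$, with positive definite covariance matrix $\bSigma_u$, and
$\det(\bI_K-\sum_{j=1}^p\bA_jz^j)\neq0$ for $\abs{z}\le1$.
\end{assumption}

Fix disjoint sets $I,J\subset\{1,\dots,K\}$ of sizes $N_I$ and $N_J$, and put
$N_X=pN_J$ and $N_{GC}=N_IN_X$. These numbers stay fixed, while $K$ and the data
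generating process (DGP) may change with the number $T$ of usable observations.
The $T\times N_X$ matrix $\bX_{GC}$ holds the $p$ lags of the variables in $J$. The
matrix $\bX_{-GC}$ holds the lags of all other variables, which we call the
controls, and $\bX_S$ consists of its columns in a set $S$. For any matrix $\bA$ let
$\bA^\otimes=\bI_{N_I}\otimes\bA$. Stacking the equations in $I$ gives
\begin{equation}\label{eq:stack}
\by_I=\bX_{GC}^\otimes\bbeta_{GC}+\bX_{-GC}^\otimes\bbeta_{-GC}+\bu_I ,
\end{equation}
where $\bu_I=\operatorname{vec}(\bU_I)$ and $\bU_I$ is the $T\times N_I$ matrix of
errors. The hypothesis that $J$ does not Granger cause $I$ is $\bbeta_{GC}=\bzero$.

\section{Inference after double selection}\label{sec:pds}
Let $\bgamma_0$ be the population coefficient in the regression of $\by_I$ on
$\bX_{-GC}^\otimes$, and $\bgamma_j$ the one in the regression of the $j$-th column
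of $\bX_{GC}$ on $\bX_{-GC}$. With $\bGamma=(\bgamma_1,\dots,\bgamma_{N_X})$ we have
\begin{equation}\label{eq:partial}
\bX_{GC}=\bX_{-GC}\bGamma+\bE,\qquad
\bbeta_{-GC}=\bgamma_0-\bGamma^\otimes\bbeta_{GC}.
\end{equation}
The first equation defines $\bE$. The second follows on substituting the first in
\eqref{eq:stack}, since each row of $(\bE,\bU_I)$ is uncorrelated with the same row
of $\bX_{-GC}$. Algorithm~\ref{alg} describes the test of HMS.

\begin{algorithm}[ht]
\caption{The PDS-LM test}\label{alg}
\begin{itemize}
\item[\textbf{[1]}] Compute sparse estimates $\hat\bgamma_0$ and
$\hat\bGamma=(\hat\bgamma_1,\dots,\hat\bgamma_{N_X})$, for instance by the lasso. Let
$\hat S^\otimes$ index the columns of $\bX_{-GC}^\otimes$ that receive a nonzero
coefficient in $\hat\bgamma_0$ or in some column of $\hat\bGamma^\otimes$, and gather
them in $\bX^\otimes_{\hat S^\otimes}$.
\item[\textbf{[2]}] Arrange the residuals
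$\hat\bxi=\cM(\bX^\otimes_{\hat S^\otimes})\by_I$ in a $T\times N_I$ matrix
$\hat\bXi$, and set $\hat\bSigma_{u,I}=\hat\bXi'\hat\bXi/T$.
\item[\textbf{[3]}] Premultiply all stacked data by
$\hat\bSigma_{u,I}^{-1/2}\otimes\bI_T$. Let $\hat\bxi^*$ be the residual of the
outcome on the selected controls, and $\hat\bnu^*$ the residual once
$\bX_{GC}^\otimes$ is added. Set
$LM=\hat\bxi^{*\prime}\hat\bxi^*-\hat\bnu^{*\prime}\hat\bnu^*$.
\item[\textbf{[4]}] Compare $LM$ with the $\chi^2_{N_{GC}}$ distribution.
\end{itemize}
\end{algorithm}

More generally, let $\bG_T$ be an $N_I\times N_I$ weighting matrix, possibly
data-dependent, and let a tilde denote premultiplication by $\bG_T\otimes\bI_T$. The
PDS estimator $\bpds$ is the coefficient of $\widetilde\bX_{GC}^\otimes$ in the least
squares regression of $\widetilde\by_I$ on $\widetilde\bX_{GC}^\otimes$ and
$\widetilde\bX^\otimes_{\hat S^\otimes}$. Put
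$\bP=\cP(\widetilde\bX^\otimes_{\hat S^\otimes})$ and define the Gram matrix and the
score by
\begin{equation*}
\bB_T=\widetilde\bX_{GC}^{\otimes\prime}(\bI-\bP)\widetilde\bX_{GC}^\otimes,\qquad
\ba_T=\widetilde\bX_{GC}^{\otimes\prime}(\bI-\bP)
(\widetilde\by_I-\widetilde\bX_{GC}^\otimes\bbeta_{GC}).
\end{equation*}
When $\bB_T$ is invertible, the usual partitioned regression formulas give
\begin{equation}\label{eq:fwl}
\bpds-\bbeta_{GC}=\bB_T^{-1}\ba_T,\qquad LM=\ba_T'\bB_T^{-1}\ba_T,
\end{equation}
the latter for $\bbeta_{GC}=\bzero$ and $\bG_T=\hat\bSigma_{u,I}^{-1/2}$.

\section{Asymptotic Properties}\label{sec:asy}
We list the high-level conditions with the labels used by HMS, compare the two sets of
conditions, and then give the results.

\begin{assumption}\label{as:hl}
There are constants $c_L,C>0$ and deterministic sequences $\delta_T\to0$,
$\Delta_T\to0$, $\gamma_T$, $\bar s_T\in\{0,1,2,\dots\}$ and $\phi_{T,\min}>0$ for
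which the following hold. Each of (c), (e), (f) and (g) is required with probability
at least $1-\Delta_T$.
\begin{enumerate}[(a)]
\item \textbf{Population Eigenvalues:} The covariance matrix $\bSigma$ of a row of
$(\bX_{GC},\bX_{-GC})$ has $\lambda_{\min}(\bSigma)>c_L$.
\item \textbf{Limit Behavior:} With $\Se$ and $\bSigma_{u,I}$ the covariance matrices
of a row of $\bE$ and of $\bU_I$,
\[
\bE^{\otimes\prime}\bu_I/\sqrt T\dto\cN(\bzero,\bOmega),\qquad
\bE'\bE/T\pto\Se,\qquad \bU_I'\bU_I/T\pto\bSigma_{u,I}.
\]
\item \textbf{Empirical Process:} $\norm{\bX_{-GC}'\bv}_\infty\le\gamma_T\sqrt T$ for
every column $\bv$ of $(\bE,\bU_I)$.
\item \textbf{Boundedness:} $\norm{\bbeta_{GC}}_1\le C$.
\item \textbf{Consistency:} $\norm{\bX_{-GC}^\otimes(\hat\bgamma_0-\bgamma_0)}_2$ and
$\norm{\bX_{-GC}(\hat\bgamma_j-\bgamma_j)}_2$, $j=1,\dots,N_X$, are all at most
$\delta_TT^{1/4}$.
\item \textbf{Sparsity:} $\max(s,\hat s)\le\bar s_T$, where
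$s=\sum_{j=0}^{N_X}\norm{\bgamma_j}_0$ and $\hat s=\abs{\hat S^\otimes}$.
\item \textbf{Sparse Eigenvalues:}
$\norm{\bX_{-GC}\bgamma}_2^2\ge T\phi_{T,\min}^2\norm{\bgamma}_2^2$ for all $\bgamma$
with $\norm{\bgamma}_0\le2\bar s_T$.
\item \textbf{Rate Conditions:}
$\sqrt{\bar s_T}\,\gamma_T/\phi_{T,\min}\le\delta_TT^{1/4}$.
\end{enumerate}
\end{assumption}

Parts (a)--(f) are those of HMS. The matrix $\Se$ is a Schur complement of $\bSigma$,
so it is positive definite by (a), and $\bSigma_{u,I}$ is positive definite by
Assumption~\ref{as:var}. Part (h) is weaker than the condition in HMS, which has
$\bar s_T$ in place of $\sqrt{\bar s_T}$.

Part (g) is printed in HMS with $\bar s_T$ in place of $2\bar s_T$. Their proof,
however, applies it to the difference between a true coefficient vector and a vector
supported on the selected set; see step (iii) of their bound on $\ba_{T,2}$. Under (f)
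such a difference can have $2\bar s_T$ nonzero entries. We have therefore stated (g)
at the order at which they use it, which is also the customary one \citep{brt}. One
could instead keep their (g) and let $\bar s_T$ bound $s+\hat s$, and our proof would
be unchanged. Proposition~\ref{prop} below shows that some such correction is
unavoidable.

As in \citet{bch14} and \citet{chs}, uniformity means validity along every sequence
of DGPs that satisfies the assumptions. This gives uniform convergence over a class,
since otherwise one could pick an offending DGP for each $T$ in a subsequence. If the
matrices in (b) vary over the class within a compact set, one passes to a further
subsequence along which they converge.

\begin{theorem}\label{th1}
Suppose that, for constants $c_1,c_2$ and with probability at least $1-\Delta_T$,
\begin{equation}\label{eq:G}
0<c_1\le\lambda_{\min}(\bG_T'\bG_T)\le\norm{\bG_T'\bG_T}_{\max}\le c_2<\infty .
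\end{equation}
Then, uniformly over DGPs satisfying Assumptions~\ref{as:var} and~\ref{as:hl},
\begin{equation}\label{eq:limit}
\sqrt T(\bpds-\bbeta_{GC})\dto
\cN\left(\bzero,(\bI_{N_I}\otimes\Se^{-1})\,\bOmega\,(\bI_{N_I}\otimes\Se^{-1})\right).
\end{equation}
\end{theorem}

HMS express the limiting covariance matrix as
\begin{equation}\label{eq:hmsvar}
(\bG'\bG\otimes\Se)^{-1}\bOmega_{\bG}(\bG'\bG\otimes\Se)^{-1},
\end{equation}
where $\bG$ is understood to be the probability limit of $\bG_T$, and $\bOmega_{\bG}$
the asymptotic covariance matrix of $(\bG_T'\bG_T\otimes\bE')\bu_I/\sqrt T$. By (b),
$\bOmega_{\bG}=(\bG'\bG\otimes\bI_{N_X})\bOmega(\bG'\bG\otimes\bI_{N_X})$. So $\bG$
cancels, and \eqref{eq:hmsvar} is the matrix in \eqref{eq:limit}. Theorem~\ref{th1}
thus gives their result, and it also covers weights that do not converge. The
cancellation is an asymptotic form of the observation of \citet{zellner} that
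weighting is irrelevant when all equations have the same regressors.

\begin{theorem}\label{th2}
Uniformly over DGPs satisfying Assumptions~\ref{as:var} and~\ref{as:hl} with
$\bbeta_{GC}=\bzero$ and $\bOmega=\bSigma_{u,I}\otimes\Se$, we have
$LM\dto\chi^2_{N_{GC}}$.
\end{theorem}

\begin{remark}
Parts (c), (f), (g) and (h) enter the proofs only through the single line
\eqref{eq:noise}. All four can be replaced by the requirement that each column of
$(\bE,\bU_I)$, projected on the true and selected controls, has length
$o_p(T^{1/4})$.
\end{remark}

Our last result concerns the factor two in (g).

\begin{proposition}\label{prop}
If $2\bar s_T$ is replaced by $\bar s_T$ in Assumption~\ref{as:hl}(g), then
\eqref{eq:limit} can fail. It does so in an example with $K=4$,
$p=N_I=N_J=\bar s_T=1$ and $\bG_T=1$, in which the initial estimators are lassos.
\end{proposition}

Since $\bar s_T=1$, the example also satisfies the stronger rate condition of HMS.

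\section{Conclusion}\label{sec:conc}
We have derived the limit theory of the PDS estimator and of the PDS-LM test from one
deterministic comparison of nested regressions. Double selection puts all initial
fits in the span of the selected controls, and sparsity ensures that the true and
selected controls together explain little of the errors. Both discrepancies have
length $o_p(T^{1/4})$, and they enter the residual cross-products only quadratically.
The comparison makes no use of the time series structure, which matters only for
verifying the high-level conditions.

\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{app:proofs}

\begin{lemma}\label{lem}
Let $\bP$ and $\bQ$ be orthogonal projections with $\bQ\bP=\bP$. Let $\bZ=\bF+\bV$
with $\bQ\bF=\bF$, and let $\hat\bF$ be a matrix of the same size with
$\bP\hat\bF=\hat\bF$. Put $r=\norm{\bQ\bV}_2+\norm{\bF-\hat\bF}_2$. Then
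\[
\norm{(\bI-\bP)\bZ-\bV}_2\le2r,\qquad \norm{\bZ'(\bI-\bP)\bZ-\bV'\bV}_2\le r^2 .
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem}]
Write $\bI-\bP=(\bI-\bQ)+(\bQ-\bP)$. Since $(\bI-\bQ)\bZ=(\bI-\bQ)\bV$,
\begin{align*}
(\bI-\bP)\bZ-\bV&=(\bQ-\bP)\bZ-\bQ\bV,\\
\bZ'(\bI-\bP)\bZ-\bV'\bV&=\bZ'(\bQ-\bP)\bZ-\bV'\bQ\bV .
\end{align*}
The matrix $\bQ-\bP$ is an orthogonal projection that annihilates $\hat\bF$ and
$(\bI-\bQ)\bV$. Hence $(\bQ-\bP)\bZ=(\bQ-\bP)(\bF-\hat\bF+\bQ\bV)$ has norm at most
$r$, and so does $\bQ\bV$. This gives the first bound. The second follows because a
difference of two symmetric matrices with eigenvalues in $[0,r^2]$ has eigenvalues in
$[-r^2,r^2]$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th1}]
We work on the event, of probability at least $1-5\Delta_T$, on which (c), (e), (f),
(g) and \eqref{eq:G} hold. There $\norm{\bG_T}_2^2\le N_Ic_2$. The constants in
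$O(\cdot)$ depend only on $N_I$, $N_X$, $C$, $c_1$ and $c_2$.

Let $S^*$ be the set of controls that have a nonzero coefficient, in any equation, in
at least one of $\bgamma_j,\hat\bgamma_j$, $j=0,\dots,N_X$. By (f),
$\abs{S^*}\le s+\hat s\le2\bar s_T$. We apply Lemma~\ref{lem} with
\begin{align*}
\bP&=\cP(\widetilde\bX^\otimes_{\hat S^\otimes}),&
\bQ&=\bI_{N_I}\otimes\cP(\bX_{S^*}),\\
\bZ&=\big(\widetilde\bX_{GC}^\otimes,\;
\widetilde\by_I-\widetilde\bX_{GC}^\otimes\bbeta_{GC}\big),&
\bV&=\big(\widetilde\bE^\otimes,\;\widetilde\bu_I\big),\\
\bF&=\widetilde\bX_{-GC}^\otimes\big(\bGamma^\otimes,\;
\bgamma_0-\bGamma^\otimes\bbeta_{GC}\big),&
\hat\bF&=\widetilde\bX_{-GC}^\otimes\big(\hat\bGamma^\otimes,\;
\hat\bgamma_0-\hat\bGamma^\otimes\bbeta_{GC}\big).
\end{align*}
Here $\bZ=\bF+\bV$ by \eqref{eq:stack} and \eqref{eq:partial}, and
$\bP\hat\bF=\hat\bF$ by the definition of $\hat S^\otimes$. The projection $\bQ$
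fixes the columns of $\bX_{S^*}^\otimes$ and commutes with $\bG_T\otimes\bI_T$, so
$\bQ\bP=\bP$ and $\bQ\bF=\bF$.

For each column $\bv$ of $(\bE,\bU_I)$, parts (g), (c) and (h) give in turn
\begin{equation}\label{eq:noise}
\norm{\cP(\bX_{S^*})\bv}_2^2
\le\frac{\norm{\bX_{S^*}'\bv}_2^2}{T\phi_{T,\min}^2}
\le\frac{2\bar s_T\gamma_T^2}{\phi_{T,\min}^2}\le2\delta_T^2\sqrt T .
\end{equation}
Thus $\norm{\bQ\bV}_2\le\norm{\bG_T}_2\norm{\bQ(\bE^\otimes,\bu_I)}_2
=O(\delta_TT^{1/4})$. By (d) and (e), $\norm{\bF-\hat\bF}_2$ obeys the same bound.
Therefore $r=O(\delta_TT^{1/4})$.

The first $N_{GC}$ rows of $\bZ'(\bI-\bP)\bZ$ are $(\bB_T,\ba_T)$. Those of $\bV'\bV$
are $\bH_T(\bI_{N_I}\otimes\bE'\bE,\;\bE^{\otimes\prime}\bu_I)$, where
$\bH_T=\bG_T'\bG_T\otimes\bI_{N_X}$. As $\norm{\bH_T^{-1}}_2\le1/c_1$, the lemma
yields
\begin{equation}\label{eq:key}
\bH_T^{-1}\frac{\bB_T}{T}=\bI_{N_I}\otimes\frac{\bE'\bE}{T}+O(\delta_T^2T^{-1/2}),
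\qquad
\bH_T^{-1}\frac{\ba_T}{\sqrt T}=\frac{\bE^{\otimes\prime}\bu_I}{\sqrt T}+O(\delta_T^2).
\end{equation}
By (b), the first expression converges in probability to the invertible matrix
$\bI_{N_I}\otimes\Se$, and the second in distribution to $\cN(\bzero,\bOmega)$. By
\eqref{eq:fwl}, $\sqrt T(\bpds-\bbeta_{GC})$ is the inverse of the first times the
second. Slutsky's theorem gives \eqref{eq:limit}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th2}]
First take $\bG_T=\bI_{N_I}$ in the preceding proof. As $\bbeta_{GC}=\bzero$, the last
column of $(\bI-\bP)\bZ-\bV$ is $\hat\bxi-\bu_I$, so Lemma~\ref{lem} gives
$\norm{\hat\bXi-\bU_I}_2\le\norm{\hat\bxi-\bu_I}_2=o_p(T^{1/4})$. Together with (b),
this shows that $\hat\bSigma_{u,I}\pto\bSigma_{u,I}$.

Hence $\bG_T=\hat\bSigma_{u,I}^{-1/2}$ satisfies \eqref{eq:G} with probability tending
to one, and $\bH_T\pto\bSigma_{u,I}^{-1}\otimes\bI_{N_X}$. For this choice,
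\eqref{eq:key} and $\bOmega=\bSigma_{u,I}\otimes\Se$ give
\[
\bB_T/T\pto\bSigma_{u,I}^{-1}\otimes\Se,\qquad
\ba_T/\sqrt T\dto\cN\big(\bzero,\bSigma_{u,I}^{-1}\otimes\Se\big).
\]
It follows that $LM=\ba_T'\bB_T^{-1}\ba_T\dto\chi^2_{N_{GC}}$.
\end{proof}

\section{Additional Material on the Sparse Eigenvalue Condition}\label{app:ex}
In the following example two controls are almost collinear in the sample, which an
eigenvalue condition of order one cannot detect, and the lasso selects the wrong one.

\begin{proof}[\bf Proof of Proposition~\ref{prop}]
Let $z_t,e_t,\varepsilon_t,w_t,h_t$, $t\in\mathbb Z$, be mutually independent
symmetric random variables. The first three take the values $\pm1$. We let
$\abs{w_t}=1$ with probability $T^{-2/3}$ and $\abs{h_t}=T$ with probability $T^{-2}$,
each being zero otherwise. Take $I=\{1\}$, $J=\{2\}$ and
\begin{align*}
y_{1,t}&=(1+T^{2/3}w_{t-1}^2)^{1/2}\varepsilon_t,& y_{2,t}&=y_{4,t}+e_t,\\
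y_{3,t}&=2z_t,& y_{4,t}&=z_t+w_t+h_t .
\end{align*}
This is a stationary martingale difference sequence, hence a VAR(1) with
$\bA_1=\bzero$. Its first coordinate has variance 2 and is uncorrelated with the other
three. Those are a fixed invertible linear transformation of the independent variables
$e_t$, $z_t$ and $w_t+h_t$, each of variance at least one. So Assumption~\ref{as:var}
and parts (a) and (d) hold. Moreover $\bgamma_0=\bzero$, and the population regression
of $y_{2,t}$ on the other coordinates is $y_{4,t}$, with error $e_t$. Thus $s=1$.

Let $\bu$ collect the values $y_{1,t}$, and let $\bx_k,\bz,\be,\bw$ collect the lagged
values $y_{k,t-1}$, $z_{t-1}$, $e_{t-1}$, $w_{t-1}$. The controls are $\bx_1$, $\bx_3$
and $\bx_4$. With probability tending to one all $h_t$ in the sample vanish, and then
$\bx_4=\bz+\bw$ and $\bx_2=\bz+\bw+\be$. The count $\norm{\bw}_1=\norm{\bw}_2^2$ is
binomial with mean $T^{1/3}$, so $T^{-1/3}\norm{\bw}_2^2\pto1$.

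We have $\be'\be/T=1$ and $\bu'\bu/T=1+T^{-1/3}\norm{\bw}_2^2\pto2$. The summands of
$\be'\bu$ are i.i.d., centred and bounded by $O(T^{1/3})$, with variance 2. The same
holds for $(\be+\bw)'\bu$, with variance
$\E[(1+w_t^2)(1+T^{2/3}w_t^2)]=3+T^{-2/3}$. By the Lindeberg central limit theorem,
\begin{equation}\label{eq:two}
\be'\bu/\sqrt T\dto\cN(0,2),\qquad(\be+\bw)'\bu/\sqrt T\dto\cN(0,3).
\end{equation}
So (b) holds, and the limit in \eqref{eq:limit} is $\cN(0,2)$. Each of $\bx_k'\bu$ and
$\bx_k'\be$ for $k=1,3,4$, and each of $\bx_1'\bz$, $\bx_1'\bw$ and $\bz'\bw$, is a sum
of $T$ centred uncorrelated terms of bounded variance, and is therefore
$O_p(\sqrt T)$. In particular (c) holds with $\gamma_T=\ln T$.

For a response $\by$, let the lasso minimize
$\norm{\by-\bX_{-GC}\bgamma}_2^2/T+\lambda\norm{\bgamma}_1$ with
$\lambda=T^{-1/2}\ln T$. By the subgradient conditions, a vector $\bgamma$ with
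residual $\brho$ and linearly independent active columns is the unique minimizer if
$\bx_k'\brho/T=\operatorname{sign}(\gamma_k)\lambda/2$ on its support and
$\abs{\bx_k'\brho}/T<\lambda/2$ elsewhere. For the response $\bu$ this gives
$\hat\bgamma_0=\bzero$ with probability tending to one. For the response $\bx_2$,
consider the fit $c\bz=(c/2)\bx_3$ with $c=\bz'\bx_2/T-\lambda/4=1+O_p(\lambda)$. Its
residual $\brho=(1-c)\bz+\bw+\be$ has bounded entries, and
\[
\bx_3'\brho/T=\lambda/2,\qquad
\bx_4'\brho/T=\lambda/4+O_p(T^{-2/3}),\qquad
\bx_1'\brho/T=O_p(T^{-1/2}).
\]
With probability tending to one this is therefore the lasso fit, and $\bx_3$ is the
only selected control. The prediction error $\bx_4-c\bz=(1-c)\bz+\bw$ has length
$O_p(T^{1/6})$. Also, $\norm{\bx_k}_2^2\ge T/2$ for $k=1,3,4$ with probability tending
to one. Hence (e), (f), (h) and the version of (g) of order $\bar s_T$ hold for large
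$T$, with $\bar s_T=1$, $\phi_{T,\min}^2=1/2$ and $\delta_T=T^{-1/24}$.

Finally, $\cM(\bx_3)\bx_2=\cM(\bz)(\be+\bw)$. Since $\bz'(\be+\bw)$ and $\bz'\bu$ are
$O_p(\sqrt T)$ and $\norm{\be+\bw}_2^2/T\pto1$, we obtain
\[
\sqrt T\,\hat\beta_{GC}^{\textsc{pds}}
=\frac{(\be+\bw)'\cM(\bz)\bu/\sqrt T}{(\be+\bw)'\cM(\bz)(\be+\bw)/T}
=\frac{(\be+\bw)'\bu}{\sqrt T}+o_p(1).
\]
By \eqref{eq:two} the limit is $\cN(0,3)$ rather than $\cN(0,2)$.
\end{proof}

\end{document}
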